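# The best medium for inverse boundary problems with noisy data

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Inverse boundary problem, minimax risk, measurable conductivity, optimal design.

**Abstract**

A solution of $\operatorname{div}(\gamma\nabla u)=0$ in the unit disc is observed on a smaller concentric disc in Gaussian white noise of level $\varepsilon$. Its boundary values lie in a Sobolev ball of order $\beta\ge1$ and are to be estimated. For constant $\gamma$ the minimax risk was found by Golubev and Khasminskii. We determine how far it can be lowered, as $\varepsilon\to0$, by choosing a measurable scalar conductivity with $K^{-1}\le\gamma\le K$. Put $\vartheta=2\arctan(1/K)$. The best factor is $(2\vartheta/\pi)^{2\beta}$ if $\gamma$ may depend on $\varepsilon$. It is $(\sin\vartheta)^{2\beta}$ if one $\gamma$ must serve a range of noise levels over which $\log(1/\varepsilon)$ varies by a factor tending to infinity. It is $1$ if $\gamma$ is fixed. The same three constants govern the recovery of the initial temperature in a ring of variable cross-section.

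## 1 Introduction

Continuing a harmonic function outwards and solving the heat equation backwards are the standard severely ill-posed problems. On a Sobolev ball the error of reconstruction decreases only like a power of $1/\log(1/\varepsilon)$, where $\varepsilon$ is the noise level. Constants therefore matter: to gain a constant factor by better measurement, one has to replace $\varepsilon$ by a power of it.

Golubev & Khasminskii (1999), building on Pinsker (1980), found the exact constants for both problems in a homogeneous medium. Later work has dealt with adaptation, as in Cavalier, Golubev, Lepski & Tsybakov (2004) and Li & Werner (2023), and with general smoothness conditions, as in Ding & Mathé (2017). In all these papers the forward operator is given.

We ask how much the constants of Golubev and Khasminskii can be improved if the experimenter may choose the medium. The only restriction is that the coefficient $\gamma$ be scalar, measurable, and between $K^{-1}$ and $K$, where $K>1$. Put

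$$\vartheta=2\arctan\frac1K,\qquad \alpha_0=\frac{2\vartheta}{\pi},\qquad \alpha_1=\sin\vartheta=\frac{2}{K+K^{-1}},$$

so that $\alpha_0<\alpha_1<1$. For smoothness $\beta\ge1$ we show that the smallest possible ratio of the minimax risk to its homogeneous value is asymptotically

i) $\alpha_0^{2\beta}$, if the medium is chosen for a given noise level (Theorem 1);

ii) $1$, if the medium stays fixed while $\varepsilon\to0$ (Theorem 2);

iii) $\alpha_1^{2\beta}$, if the medium is chosen for an interval $[\varepsilon_2,\varepsilon_1]$ with $\log\varepsilon_2/\log\varepsilon_1\to\infty$ and the worst ratio on this interval is counted (Theorem 3).

One medium attains both i) and iii). It consists of equal sectors of the two extreme materials, and the estimator is linear. The constant $\alpha_1$ is the one that homogenization predicts for very thin sectors. The better constant $\alpha_0$ appears when the sectors are a quarter of the shortest recoverable wavelength wide.

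The main difficulty is the lower bound in the elliptic problem, where variables do not separate and $\gamma$ has no regularity. For such coefficients, Koch, Rüland & Salo (2021) study general mechanisms of instability. The arguments of Bebendorf & Hackbusch (2003) and Babuška & Lipton (2011) work in every dimension. In the plane they bound the $n$-th singular value of the restriction of solutions to an interior set by roughly $\exp(-cn^{1/3})$, and Ma (2023) improves this to $\exp(-cn^{1/2})$. An exact minimax constant requires decay $\exp(-cn)$ with the best $c$. For concentric discs with ratio of radii $\rho$ we prove the bound $n^C\rho^{\alpha_0n/2}$, in which $\alpha_0$ is sharp (Proposition 2 and Remark 1).

Several ingredients come from elsewhere. The number $\alpha_0$ is the optimal Hölder exponent found by Piccinini & Spagnolo (1972) for isotropic planar equations. Lemma 1(a) is a form of their Wirtinger inequality, and our medium is a repetition of their four-sector example. The growth estimate in Proposition 2 follows Carleman's (1933) proof of the Denjoy–Ahlfors theorem. Lemma 3 is a version of the zigzag theorem of Chalendar et al. (2009). The determinant argument in Proposition 3 is that of Li & Wang (2000), and the resulting restriction on bandwidth is in the spirit of Fano (1950). That non-trigonometric spaces can be exactly optimal for a Sobolev ball, as happens in Proposition 1, is known from Melkman & Micchelli (1978).

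### 1.1 Boundary values for the conductivity equation

Let $\mathcal C=\mathbb R/2\pi\mathbb Z$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mathcal C)$. Put $e_m=e^{im\varphi}/\sqrt{2\pi}$ and $f_m=\langle f,e_m\rangle$. Fix $\beta\ge1$ and $L>0$. The unknown real function $f$ belongs to

$$\Theta=\Big\{f:\ |f|_\beta^2=\sum_m|m|^{2\beta}|f_m|^2\le L\Big\}.$$

Let $D_r$ be the open disc of radius $r$ centred at the origin, and let $\Gamma$ be the set of measurable functions $\gamma:D_1\to[K^{-1},K]$. Denote by $u_f\in H^1(D_1)$ the weak solution of

$$\operatorname{div}(\gamma\nabla u)=0\ \text{ in }D_1,\qquad u=f\ \text{ on }\partial D_1. \tag{1}$$

It is continuous in $D_1$ and satisfies the strong maximum principle (Gilbarg & Trudinger (1983), Ch. 8). For a fixed $\rho\in(0,1)$ we observe

$$Y=u_f+\varepsilon n\quad\text{on }D_\rho,$$

where $n$ is standard Gaussian white noise. The conductivity is known to the statistician. The minimax risk is

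$$R_\varepsilon(\gamma)=\inf_{\hat f}\sup_{f\in\Theta}\mathbf E\|\hat f-f\|^2 .$$

Write $\ell=\log(1/\varepsilon)$ and $h=\log(1/\rho)$. In our normalization of $\Theta$, the result of Golubev and Khasminskii gives

$$R_\varepsilon(1)=R^0_\varepsilon\Big(1+O\Big(\frac{\log\ell}{\ell}\Big)\Big),\qquad R^0_\varepsilon=L\Big(\frac h\ell\Big)^{2\beta}.$$

We use the conformal coordinates $(t,\varphi)$ with $t=\log(r/\rho)$, in which (1) keeps its form and the unobserved annulus is $0<t<h$. Put

$$\mathcal E_t(u)=\int_{D_{\rho e^t}}\gamma|\nabla u|^2 .$$

Let $\mathcal T_k$ be the $(2k+1)$-dimensional space of real trigonometric polynomials of degree at most $k$. Comparison with the harmonic extension gives

$$\mathcal E_h(u_f)\le Kk\|f\|^2,\qquad f\in\mathcal T_k. \tag{2}$$

Positive constants $c,C$ depend only on the fixed parameters of the model, and never on $\gamma$.

### 1.2 Initial values for heat flow in a ring

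In the second model $\gamma:\mathcal C\to[K^{-1},K]$ is the measurable cross-section of a thin ring. The temperature and the observation are

$$\gamma u_t=(\gamma u_\varphi)_\varphi,\qquad u(0,\cdot)=f\in\Theta,\qquad Y=u(T,\cdot)+\varepsilon n. \tag{3}$$

Denote the minimax risk by $\tilde R_\varepsilon(\gamma)$. For $\gamma=1$, Golubev and Khasminskii showed that it is equivalent to $\tilde R^0_\varepsilon=L(T/\ell)^\beta$.

Both models lead to the periodic problem

$$-(\gamma\phi')'=\omega^2\gamma\phi\quad\text{on }\mathcal C. \tag{4}$$

It is self-adjoint for $\langle v,w\rangle_\gamma=\int\gamma v\bar w$. Its frequencies are denoted by $0=\omega_0<\omega_1\le\omega_2\le\cdots$. We use two standard facts (Weidmann (1987); Brown, Eastham & Schmidt (2013)). A real eigenfunction belonging to $\omega_{2k}$ has $2k$ zeros. The numbers $\omega_i^2$ are the roots, counted with multiplicity, of the equation stating that the monodromy matrix of (4) has trace $2$.

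## 2 A given noise level

### 2.1 An upper bound for the risk

Given a measurable $\gamma:\mathcal C\to[K^{-1},K]$ and a nonzero real $w\in H^1(\mathcal C)$, put $Q(w)=\|w'\|_\gamma/\|w\|_\gamma$.

**Lemma 1.** *(a) If $w$ vanishes outside an open arc $I$, then $Q(w)\ge\pi\alpha_0/|I|$.*

*(b) If the sets $\{w_j\ne0\}$, $j=1,\dots,m$, are disjoint nonempty proper subsets of $\mathcal C$, then $\sum_jQ(w_j)\ge\alpha_0m^2/2$.*

*(c) For fixed $\gamma$ and $m\to\infty$, the sum in (b) is at least $(1-o(1))m^2/2$, uniformly in $w_1,\dots,w_m$.*

*Proof.* Let $\omega(I)$ be the lowest Dirichlet frequency of (4) on $I$, with positive eigenfunction $\phi$. The argument $\psi$ of $\gamma\phi'+i\omega(I)\phi$ increases from $0$ to $\pi$ along $I$, and

$$\psi'=\omega(I)\,(\gamma\sin^2\psi+\gamma^{-1}\cos^2\psi). \tag{5}$$

The right-hand side is convex in $\gamma$, so it is largest at $\gamma=K$ or $\gamma=K^{-1}$. By symmetry,

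$$\omega(I)|I|\ge4\int_0^{\pi/4}\frac{d\psi}{K\cos^2\psi+K^{-1}\sin^2\psi}=4\arctan\frac1K=\pi\alpha_0 .$$

This proves (a).

In (b), each set $\{w_j\ne0\}$ has a component $I_j$ with $Q(w_j)\ge\omega(I_j)$. These arcs are disjoint, so $\sum|I_j|^{-1}\ge m^2/(2\pi)$, and (b) follows.

For (c), fix $\eta>0$. Choose a step function $\gamma^*$ with values in $[K^{-1},K]$, so close to $\gamma$ in $L_1$ that $q=\max(\gamma/\gamma^*,\gamma^*/\gamma)$ has integral at most $2\pi(1+\eta)$. Let $p$ be the number of its jumps. Then $\gamma^*$ is constant on at least $m-p$ of the arcs $I_j$. On such an arc we may replace $\gamma$ by $\gamma/\gamma^*$ in (4) and (5), which gives $\omega(I_j)\ge\pi/\int_{I_j}q$. Hence the sum is at least $(m-p)^2/(2+2\eta)$ for $m>p$. ∎

Divide the disc into $4k$ equal sectors, and let $\gamma_k=\gamma_k(\varphi)$ take the values $K$ and $K^{-1}$ on them alternately. Its period is $b=\pi/k$. For $|j|\le k$ put

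$$\nu_j=\frac2b\arcsin\Big(\alpha_1\sin\frac{|j|b}2\Big).$$

These numbers increase strictly with $|j|$. Since the sine is concave on $[0,\pi/2]$,

$$\nu_j\le\alpha_1|j|,\qquad\text{while}\qquad \nu_k=\alpha_0k. \tag{6}$$

**Proposition 1.** *For all integers $1\le M\le k$ and all $\varepsilon>0$, there is a linear estimator in the medium $\gamma_k$ such that*

$$\sup_{f\in\Theta}\mathbf E\|\hat f-f\|^2\le LM^{-2\beta}+CM^2\varepsilon^2e^{2h\nu_M}. \tag{7}$$

*Proof.* Write $\gamma=\gamma_k$. For $-k<j\le k$, let $X_j$ be the closed complex span of the $e_m$ with $m\equiv j\pmod{2k}$. It consists of the functions satisfying $v(\varphi+b)=e^{ijb}v(\varphi)$. The spaces $X_j$ are orthogonal, are invariant under multiplication by $\gamma$, and reduce the problem (4).

*Step 1: the lowest eigenfunction in $X_j$.* Multiplying the transfer matrices of two adjacent sectors, we find that half the trace over one period is

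$$\cos^2\frac{\omega b}2-\frac{K^2+K^{-2}}2\sin^2\frac{\omega b}2=1-\frac2{\alpha_1^2}\sin^2\frac{\omega b}2 .$$

The frequencies in $X_j$ are those for which this equals $\cos jb$, that is,

$$|\sin(\omega b/2)|=\alpha_1|\sin(jb/2)|.$$

Let $|j|<k$. The lowest frequency is $\nu_j$. It is simple in $X_j$: for $j\ne0$ the multipliers $e^{\pm ijb}$ are distinct, and for $j=0$ the eigenfunction is constant. All other frequencies in $X_j$ are at least $2k-\nu_j\ge(2-\alpha_0)k$.

Let $\phi\in X_j$ be the lowest eigenfunction, with $\|\phi\|_\gamma=1$, and put $g=g^{(j)}=\gamma\phi$. We have $\|e_j'\|_\gamma=|j|\,\|e_j\|_\gamma$. Expanding $e_j$ in the eigenfunctions of $X_j$ therefore gives

$$|g_j|^2=|\langle e_j,\phi\rangle_\gamma|^2\ge\big(1-(2-\alpha_0)^{-2}\big)\|e_j\|_\gamma^2\ge c. \tag{8}$$

*Step 2: the kernel of the functional $\langle\cdot,g\rangle$.* The function $g$ is not a pure harmonic. We claim that nevertheless

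$$d\in X_j,\quad\langle d,g\rangle=0\quad\Longrightarrow\quad\|d\|\le k^{-\beta}|d|_\beta. \tag{9}$$

By conjugation we may assume $0\le j<k$.

For $j>0$ the solutions $\phi$ and $\bar\phi$ are independent, so $\operatorname{Im}(\gamma\phi'\bar\phi)$ is a nonzero constant. Thus $\phi$ has no zeros and its argument is strictly monotone. The increment of the argument over a period is congruent to $jb$ modulo $2\pi$.

Suppose this increment had absolute value at least $\pi$. Then a nonzero real solution with frequency $\nu_j$ would vanish at both ends of an arc of length at most $b$. Lemma 1(a) would give $\nu_j\ge\alpha_0k=\nu_k$, which is false. So the increment equals $jb$, and

$$\arg\big(g(\varphi+x)\overline{g(\varphi)}\big)\in[0,jb],\qquad0\le x\le b. \tag{10}$$

This also holds for $j=0$.

For $m\equiv j\pmod{2k}$, integration by parts gives

$$\int_0^b\sin(kx)e^{imx}\,dx=\frac{k(1+e^{ijb})}{k^2-m^2}.$$

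Together with Parseval's identity this yields

$$\sum_{m\equiv j}\frac{|g_m|^2}{k^2-m^2}=\frac1{2k\cos(jb/2)}\int_0^b\sin(kx)\int_{\mathcal C}e^{-ijb/2}g(\varphi+x)\overline{g(\varphi)}\,d\varphi\,dx .$$

By (10) and $jb<\pi$, the integrand has nonnegative real part. On the left, $|m|>k$ for every index except $m=j$. Denoting by $\sum'$ the sum over these other indices, we get

$${\sum}'\frac{|g_m|^2}{m^2-k^2}\le\frac{|g_j|^2}{k^2-j^2}.$$

If $\langle d,g\rangle=0$, the Cauchy–Schwarz inequality now gives

$$|d_j|^2|g_j|^2\le\frac{|g_j|^2}{k^2-j^2}\,{\sum}'(m^2-k^2)|d_m|^2 .$$

Hence $\sum m^2|d_m|^2\ge k^2\|d\|^2$. Since $\beta\ge1$, Jensen's inequality gives (9).

*Step 3: the estimator.* Separation of variables in (1) shows that

$$\langle u_f(r,\cdot),g^{(j)}\rangle=r^{\nu_j}\langle f,g^{(j)}\rangle .$$

Therefore

$$Z_j=(2\nu_j+2)\rho^{-2\nu_j-2}\int_{D_\rho}Y\,r^{\nu_j}\,\overline{g^{(j)}}$$

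is an unbiased estimator of $\langle f,g^{(j)}\rangle$. As $\|g^{(j)}\|^2\le K$, its variance is at most $CM\varepsilon^2e^{2h\nu_M}$ for $|j|<M$.

Let $p^{(j)}$ minimize $|p|_\beta$ over $p\in X_j$ subject to $\langle p,g^{(j)}\rangle=1$. For $j=0$ it is the constant $e_0/\bar g_0$. For $j\ne0$, comparison with $e_j/\bar g_j$ gives

$$|j|^\beta\|p^{(j)}\|\le|p^{(j)}|_\beta\le|j|^\beta/|g_j| .$$

In both cases $\|p^{(j)}\|\le C$ by (8). Put

$$\hat f=\operatorname{Re}\sum_{|j|<M}Z_j\,p^{(j)}.$$

Taking the real part does not increase the loss, so we may compute the risk of the sum separately in each $X_j$.

Let $f^{(j)}$ be the component of $f$ in $X_j$. For $|j|<M$, the bias is, up to sign, $d=f^{(j)}-\langle f,g^{(j)}\rangle p^{(j)}$. It satisfies $\langle d,g^{(j)}\rangle=0$. By minimality, $p^{(j)}$ is orthogonal to $d$ for the form $|\cdot|_\beta^2$, so $|d|_\beta\le|f^{(j)}|_\beta$. By (9), $\|d\|\le M^{-\beta}|f^{(j)}|_\beta$.

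For $|j|\ge M$, the space $X_j$ contains only harmonics with $|m|\ge M$, so $\|f^{(j)}\|\le M^{-\beta}|f^{(j)}|_\beta$. Summing the squared biases and the variances gives (7). ∎

### 2.2 A lower bound for the risk

For an arbitrary $\gamma\in\Gamma$ put

$$\sigma_k(\gamma)=\min\{\|u_f\|_{L_2(D_\rho)}:\ f\in\mathcal T_k,\ \|f\|=1\}.$$

**Lemma 2.** *If $\sigma_k(\gamma)\le\varepsilon$, then $R_\varepsilon(\gamma)\ge Lk^{-2\beta}(1-Ck^{-2\beta})$.*

*Proof.* Scale the minimizer so that $\|f\|^2=Lk^{-2\beta}$. Then $\pm f\in\Theta$, and $a=\|u_f\|_{L_2(D_\rho)}/\varepsilon\le\|f\|$. With $\xi\sim\mathcal N(0,1)$, the Bayes risk for the uniform prior on $\{f,-f\}$ is

$$\|f\|^2\big(1-\mathbf E\tanh^2(a^2+a\xi)\big)\ge\|f\|^2(1-a^2-a^4).\qquad∎$$

To bound $\sigma_k$ we select a solution that oscillates with full amplitude on $\partial D_\rho$.

**Lemma 3.** *Every $(2k+1)$-dimensional space of real continuous functions on $\mathcal C$ contains a function $v$ with $\max|v|=1$ and $v(\varphi_j)=(-1)^j$ at some points $\varphi_1<\dots<\varphi_{2k}<\varphi_1+2\pi$.*

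*Proof.* Let $S$ be the unit sphere of the space in the uniform norm, and let $p\ge1$. For $v\in S$, divide $[0,2\pi]$ into consecutive intervals $I_1,\dots,I_{2k}$ of equal mass for the measure $(|v|^p+2^{-p})\,d\varphi$. They depend continuously on $v$ and are the same for $v$ and $-v$.

By the Borsuk–Ulam theorem, some $v\in S$ satisfies $\int_{I_j}(v_+^p-v_-^p)=0$ for all $j$. For this $v$,

$$2\int_{I_j}v_\pm^p\ge\frac1{2k}\int_{\mathcal C}|v|^p-2\pi\,2^{-p}.$$

Since $S$ is equicontinuous, $(\int|v|^p)^{1/p}\to1$ uniformly on $S$ as $p\to\infty$. Thus $\max_{I_j}(-1)^jv\to1$ for each $j$. Take a subsequence along which $v$ and the maximizing points converge. Cyclically adjacent limit points are distinct, because the limit function has opposite signs there. ∎

**Proposition 2.** *There are $C$ and $k_0$ such that*

$$\sigma_k(\gamma)\le k^Ce^{-\alpha_0hk}\qquad\text{for all }\gamma\in\Gamma,\ k\ge k_0. \tag{11}$$

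*Moreover, for each fixed $\gamma\in\Gamma$,*

$$\limsup_{k\to\infty}k^{-1}\log\sigma_k(\gamma)\le-h. \tag{12}$$

*Proof.* If $u_f$ vanishes on $\partial D_\rho$ for some nonzero $f\in\mathcal T_k$, then $\sigma_k=0$ by the maximum principle. Otherwise Lemma 3 and the maximum principle give $f\in\mathcal T_k$ such that $u=u_f$ satisfies

$$|u|\le1\ \text{ on }\overline{D_\rho},\qquad u(x_j)=(-1)^j,$$

where $x_1,\dots,x_{2k}$ lie on $\partial D_\rho$ in cyclic order. We bound $\mathcal E_h(u)$ from below.

*Step 1: there are $2k$ disjoint nodal domains crossing the annulus.* Let $G_j$ be the component containing $x_j$ of the set

$$\{x\in D_1\setminus D_\rho:\ (-1)^ju(x)>0\}.$$

Put $v_j=|u|\mathbf 1_{G_j}$ and $N_j(t)=\max_\varphi v_j(t,\varphi)$.

For $0<t<h$, the set $\Omega=D_\rho\cup(G_j\cap D_{\rho e^t})$ is open and connected and contains $x_j$. On its boundary, $(-1)^ju\le\max(1,N_j(t))$. If $N_j(t)\le1$, then $(-1)^ju$ would attain its maximum at the interior point $x_j$. It would then be constant on $\overline{D_\rho}$, which is false. So $N_j(t)>1$. The maximum principle in $\Omega$ also shows that $N_j$ is nondecreasing.

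Suppose that $G_i=G_j$ with $i\ne j$. Join $x_i$ to $x_j$ by a path in $G_j$, and choose $r<1$ such that this path lies in $D_r$. Each of the two arcs between $x_i$ and $x_j$ contains a point $x_l$ at which $u$ has the opposite sign. Since $N_l>1$, each of these two points can be joined to $\partial D_r$ within its own set $G_l$. Adding an arc of $\partial D_r$, we obtain a path between them that is disjoint from the first path. Both paths lie outside $D_\rho$ and their endpoints interlace on $\partial D_\rho$, which is impossible. Hence the $G_j$ are disjoint.

Let $s_j(t)$ be the angular measure of the section of $G_j$ at level $t$. Then $\sum_js_j(t)\le2\pi$, and each $v_j(t,\cdot)$ has a zero.

We shall use the following standard fact. If a continuous $H^1$ function is set to zero outside a union of components of the set where it is nonzero, it stays in $H^1$, and its gradient is restricted in the same way. This applies to $v_j$ in the annulus. It also applies in $D_1$ to $w_j=(v_j-1)_+$, extended by zero to $D_\rho$.

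*Step 2: most domains start growing early.* Put $\tau_j=\sup\{t\in[0,h):N_j(t)\le2\}$. Suppose $\tau_j>3\delta>0$, and let $a_j=\int_0^{3\delta}s_j\,dt$.

Test (1) with $\zeta^2v_j$, where $\zeta(t)$ is supported in $(0,3\delta)$, equals $1$ on $[\delta,2\delta]$, and satisfies $|\zeta'|\le2/\delta$. Since $v_j\le2$ on the support of $\zeta$, we get

$$\int_\delta^{2\delta}\!\!\int_{\mathcal C}|\nabla v_j|^2\le C\delta^{-2}a_j .$$

On each circle $v_j$ varies from $0$ to more than $1$. So the left-hand side is at least $\int_\delta^{2\delta}dt/s_j\ge\delta^2/a_j$. Thus $a_j\ge c\delta^2$. The sum of the $a_j$ is at most $6\pi\delta$, and therefore $\#\{j:\tau_j>t\}\le C/t$.

Put $J(t)=\{j:\tau_j+1/k<t\}$. Applying the last bound at $t/2$ when $t>2/k$, and enlarging $C$, we obtain

$$|J(t)|\ge2k-C/t,\qquad0<t\le h. \tag{13}$$

*Step 3: growth in one domain.* Put $E_j(t)=\mathcal E_t(w_j)$. Let $Q_j(t)=Q(w_j(t,\cdot))$, computed with the weight $\gamma(t,\cdot)$. Testing (1) with $w_j$ times a function of $t$ shows that, for almost every $t$,

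$$E_j(t)=\int_{\mathcal C}\gamma\,w_j\,\partial_tw_j\,d\varphi\le\frac{\|\partial_\varphi w_j\|_\gamma\|\partial_tw_j\|_\gamma}{Q_j(t)}\le\frac{E_j'(t)}{2Q_j(t)}. \tag{14}$$

For $t>\tau_j$, the function $w_j(t,\cdot)$ varies from $0$ to more than $1$. Hence $E_j(\tau_j+1/k)\ge(2\pi Kk)^{-1}$ for $j\in J(h)$. Integrating (14) and using $E_j(h)\le\mathcal E_h(u)$, we get

$$\log\big(2\pi Kk\,\mathcal E_h(u)\big)\ge2\int_{\tau_j+1/k}^hQ_j(t)\,dt,\qquad j\in J(h).$$

*Step 4: summation.* For large $k$ the set $J(h)$ is nonempty by (13), so the logarithm is nonnegative. Summing over the at most $2k$ indices gives

$$k\log\big(2\pi Kk\,\mathcal E_h(u)\big)\ge\int_0^h\sum_{j\in J(t)}Q_j(t)\,dt. \tag{15}$$

By Lemma 1(b) and (13), the right-hand side is at least

$$\frac{\alpha_0}2\int_{1/k}^h(2k-C/t)_+^2\,dt\ge2\alpha_0hk^2-Ck\log k .$$

Thus $\mathcal E_h(u)\ge k^{-C}e^{2\alpha_0hk}$. Since $\|u\|_{L_2(D_\rho)}\le\sqrt\pi$, inequality (2) now gives (11).

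Finally, let $\gamma$ be fixed and $k\to\infty$. By (13) and Lemma 1(c), for almost every $t$,

$$\liminf_{k\to\infty}k^{-2}\sum_{j\in J(t)}Q_j(t)\ge2 .$$

Fatou's lemma in (15) gives $\liminf k^{-1}\log\mathcal E_h(u)\ge2h$, and (12) follows from (2). ∎

### 2.3 Asymptotics of the best minimax risk

**Theorem 1.** *Let $\beta\ge1$. As $\varepsilon\to0$,*

$$\inf_{\gamma\in\Gamma}R_\varepsilon(\gamma)=L\left(\frac4\pi\arctan\frac1K\cdot\frac{\log(1/\rho)}{\log(1/\varepsilon)}\right)^{2\beta}\left(1+O\Big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)\right).$$

*Within the remainder, this value is attained by a linear estimator in the medium $\gamma_k$ with*

$$k=k(\varepsilon)=\left\lfloor\frac{\ell-(\beta+2)\log\ell}{\alpha_0h}\right\rfloor. \tag{16}$$

*Proof.* Apply Proposition 1 with $M=k=k(\varepsilon)$. By (6), the second term in (7) is $O(\ell^{-2\beta-2})$, and the first term has the required form.

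For the lower bound take $k=\lceil(\ell+C_1\log\ell)/(\alpha_0h)\rceil$, where $C_1$ exceeds the constant $C$ in (11). For small $\varepsilon$ we then have $\sigma_k(\gamma)\le\varepsilon$ for every $\gamma\in\Gamma$, and Lemma 2 applies. ∎

Thus, to first order, the best medium has the same effect as lowering the noise from $\varepsilon$ to $\varepsilon^{1/\alpha_0}$. For $K=10$ the exponent is about $7.9$. The medium (16) depends on $\varepsilon$, and this cannot be avoided.

**Theorem 2.** *Let $\beta\ge1$. For every fixed $\gamma\in\Gamma$,*

$$\liminf_{\varepsilon\to0}R_\varepsilon(\gamma)/R^0_\varepsilon\ge1 .$$

*Proof.* Fix $0<a<1$ and put $k=\lceil\ell/(ah)\rceil$. By (12), $\sigma_k(\gamma)\le\varepsilon$ for small $\varepsilon$. Lemma 2 shows that the lower limit is at least $a^{2\beta}$. ∎

**Remark 1.** Until (2) is used, the proof of Proposition 2 depends only on the dimension of $\mathcal T_k$. So for $k\ge k_0$, every $(2k+1)$-dimensional space of $H^1$ solutions contains a nonzero $u$ with

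$$\max_{\overline{D_\rho}}|u|\le k^C\rho^{\alpha_0k}\,\mathcal E_h(u)^{1/2}.$$

By the min–max principle, this is the bound on singular values stated in the Introduction. A larger exponent than $\alpha_0$ would contradict Proposition 1 and Lemma 2.

**Remark 2.** Theorem 2 needs a scalar conductivity. Suppose symmetric matrices $A$ with eigenvalues in $[K^{-1},K]$ are allowed. If $F$ is the $t$-component of $A\nabla w$, then

$$A\nabla w\cdot\nabla w=\frac{F^2+\det A\,(\partial_\varphi w)^2}{A_{tt}}\ge\frac{F^2+(\partial_\varphi w)^2}{K}.$$

With the ordinary Wirtinger inequality, (14) becomes $E_j\le Ks_jE_j'/(2\pi)$. The rest of the proof gives (11) with $1/K$ in place of $\alpha_0$. The fixed medium with radial conductivity $K$ and angular conductivity $K^{-1}$ has the solutions $r^{|m|/K}e^{im\varphi}$. In it a truncated Fourier series attains the resulting factor $K^{-2\beta}$.

## 3 A wide range of noise levels

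Proposition 2 treats each degree $k$ separately. We now show that the values $\sigma_j(\gamma)$ for different $j$ cannot all be close to their largest possible size.

**Lemma 4.** *For every measurable $\gamma:\mathcal C\to[K^{-1},K]$ and $y\ge1$, the frequencies of (4) satisfy*

$$\sum_{i\ge1}\log\Big(1+\frac{y^2}{\omega_i^2}\Big)\le\frac{2\pi y}{\alpha_1}.$$

*Proof.* For $\omega^2=-y^2$, write (4) as the system $\phi'=yp/\gamma$, $p'=y\gamma\phi$. Let $\Delta(y)$ be the trace of its monodromy matrix. It is an entire function of $y^2$ of order at most $1/2$, and

$$\Delta(y)=2+y^2\int\gamma\int\gamma^{-1}+O(y^4),\qquad y\to0 .$$

Hadamard's factorization theorem gives

$$\Delta(y)-2=y^2\int\gamma\int\gamma^{-1}\ \prod_{i\ge1}\Big(1+\frac{y^2}{\omega_i^2}\Big).$$

For $y\ge1$ the factor before the product is at least $4\pi^2$. On the other hand,

$$(\phi^2+p^2)'=2y(\gamma+\gamma^{-1})\phi p\le\frac{2y}{\alpha_1}(\phi^2+p^2),$$

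so $\Delta(y)\le2e^{2\pi y/\alpha_1}$. ∎

**Proposition 3.** *For every $\gamma\in\Gamma$ and $k\ge1$ there are numbers $0<\mu_1\le\dots\le\mu_{2k}\le\infty$ such that*

$$\sigma_j(\gamma)\le C\sqrt j\,e^{-h\mu_{2j}},\qquad1\le j\le k, \tag{17}$$

$$\sum_{i=1}^{2k}\log\Big(1+\frac{y^2}{\mu_i^2}\Big)\le\frac{2\pi y}{\alpha_1},\qquad y\ge1. \tag{18}$$

*Proof.* Let $V$ be the space $\{u_f:f\in\mathcal T_k\}$ modulo constants. Define $e^{-2h\mu_i}$ to be the eigenvalues, in decreasing order, of the form $\mathcal E_0$ relative to $\mathcal E_h$ on $V$.

By the min–max principle, some nonconstant $f\in\mathcal T_j$ satisfies $\mathcal E_0(u_f)\le e^{-2h\mu_{2j}}\mathcal E_h(u_f)$. Add a constant so that $u_f$ has mean zero on $D_\rho$. Poincaré's inequality and (2) then give (17).

Let $\omega_i(t)$ be the frequencies of (4) for the weight $\gamma(t,\cdot)$, with eigenfunctions $\phi_i$. Fix $p$ with $\mu_p<\infty$. Let $\mathcal G(t)$ be the Gram matrix, for the form $\mathcal E_t$, of the first $p$ eigenvectors in $V$. It is positive definite and absolutely continuous on $[0,h]$.

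For almost every $t$, choose an $\mathcal E_t$-orthonormal basis $u_p,\dots,u_1$ of their span, in this order, such that $u_i(t,\cdot)$ is $\gamma$-orthogonal to $\phi_1,\dots,\phi_{i-1}$. Each choice is subject to only $p-1$ linear conditions. By adding constants, make each $u_i(t,\cdot)$ orthogonal to $\phi_0$ as well. Then $Q(u_i(t,\cdot))\ge\omega_i(t)$, and as in (14),

$$1=\mathcal E_t(u_i)\le\frac1{2\omega_i(t)}\int_{\mathcal C}\gamma|\nabla u_i|^2\,d\varphi .$$

The sum over $i$ of the integrals on the right is $(\log\det\mathcal G)'(t)$. Integrating over $[0,h]$, we obtain

$$\sum_{i\le p}\mu_i\ge\sum_{i\le p}\bar\omega_i,\qquad\bar\omega_i=\frac1h\int_0^h\omega_i(t)\,dt. \tag{19}$$

The function $F(x)=\log(1+y^2/x^2)$ is convex and decreasing on $(0,\infty)$. Hence $F(\bar\omega_i)-F(\mu_i)\ge|F'(\mu_i)|(\mu_i-\bar\omega_i)$, and the weights $|F'(\mu_i)|$ are nonincreasing in $i$. Summation by parts with (19), followed by Jensen's inequality, gives

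$$\sum_{i\le p}F(\mu_i)\le\sum_{i\le p}F(\bar\omega_i)\le\frac1h\int_0^h\sum_{i\ge1}F(\omega_i(t))\,dt .$$

Infinite values of $\mu_i$ contribute nothing to (18), so Lemma 4 completes the proof. ∎

**Theorem 3.** *Let $\beta\ge1$. If $\varepsilon_1\to0$ and $\log\varepsilon_2/\log\varepsilon_1\to\infty$, then*

$$\inf_{\gamma\in\Gamma}\ \sup_{\varepsilon_2\le\varepsilon\le\varepsilon_1}\frac{R_\varepsilon(\gamma)}{R^0_\varepsilon}\ \longrightarrow\ \Big(\frac2{K+K^{-1}}\Big)^{2\beta}.$$

*The limit is attained by the medium of Theorem 1 for the noise level $\varepsilon_2$.*

*Proof.* For $\varepsilon\in[\varepsilon_2,\varepsilon_1]$ put $M=\lfloor(\ell-(\beta+2)\log\ell)/(\alpha_1h)\rfloor$. Since $\alpha_1>\alpha_0$, we have $1\le M\le k(\varepsilon_2)$ when $\varepsilon_1$ is small. By (6) and (7),

$$R_\varepsilon(\gamma_{k(\varepsilon_2)})\le\alpha_1^{2\beta}R_\varepsilon^0\,(1+C\ell^{-1}\log\ell).$$

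This is the upper bound.

Suppose that, along some sequence of intervals, there are media for which the supremum is at most $a^{2\beta}$, where $0<a<\alpha_1$. Fix $a<a'<a''<\alpha_1$. Let $j_1,\dots,j_2$ be the integers $j$ for which $e^{-a'hj}\in[\varepsilon_2,\varepsilon_1]$. Then $j_1\to\infty$ and $j_2/j_1\to\infty$.

If $\sigma_j\le e^{-a'hj}$ for such a $j$, Lemma 2 at the noise level $e^{-a'hj}$ gives a risk ratio of at least $a'^{\,2\beta}(1-o(1))$. This contradicts our assumption. So eventually $\sigma_j>e^{-a'hj}$ for all these $j$.

Apply Proposition 3 with $k=j_2$. By (17), eventually

$$\mu_{2j-1}\le\mu_{2j}\le a''j,\qquad j_1\le j\le j_2 .$$

Now take $y=\sqrt{j_1j_2}$ in (18). Since $\int_0^\infty\log(1+x^{-2})\,dx=\pi$,

$$\frac{2\pi y}{\alpha_1}\ge2\int_{j_1}^{j_2}\log\Big(1+\frac{y^2}{(a''x)^2}\Big)dx=\frac{2\pi y}{a''}(1-o(1)).$$

This contradicts $a''<\alpha_1$. ∎

## 4 Initial values in a ring of variable cross-section

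In model (3) the variables separate, and the one-dimensional lemmas replace Propositions 2 and 3. Infima in this section are over measurable $\gamma:\mathcal C\to[K^{-1},K]$.

**Theorem 4.** *Let $\beta\ge1$. As $\varepsilon\to0$,*

$$\inf_\gamma\tilde R_\varepsilon(\gamma)=\alpha_0^{2\beta}\,\tilde R^0_\varepsilon\,\big(1+O(\ell^{-1/2})\big).$$

*For each fixed $\gamma$ we have $\liminf\tilde R_\varepsilon(\gamma)/\tilde R^0_\varepsilon\ge1$. Under the conditions of Theorem 3,*

$$\inf_\gamma\ \sup_{\varepsilon_2\le\varepsilon\le\varepsilon_1}\tilde R_\varepsilon(\gamma)/\tilde R^0_\varepsilon\to\alpha_1^{2\beta}.$$

*Proof.* In Step 3 of Proposition 1 use $Z_j=e^{T\nu_j^2}\langle Y,g^{(j)}\rangle$. This gives

$$\tilde R_\varepsilon(\gamma_k)\le LM^{-2\beta}+CM\varepsilon^2e^{2T\nu_M^2},\qquad1\le M\le k .$$

Put $M_i(\varepsilon)=\lfloor\alpha_i^{-1}\sqrt{(\ell-(\beta+2)\log\ell)/T}\rfloor$ for $i=0,1$. By (6), the choice $M=k=M_0(\varepsilon)$ gives the upper bound in the first assertion. The choice $k=M_0(\varepsilon_2)$, $M=M_1(\varepsilon)$ gives it in the third.

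For the lower bounds, define $\sigma_k$ with $\|u(T,\cdot)\|$ in place of $\|u_f\|_{L_2(D_\rho)}$. Lemma 2 is unchanged. Some nonzero $f\in\mathcal T_k$ is $\gamma$-orthogonal to the eigenfunctions with indices $0,\dots,2k-1$, and so

$$\sigma_k\le Ke^{-T\omega_{2k}^2}. \tag{20}$$

An eigenfunction belonging to $\omega_{2k}$ has $2k$ nodal arcs, and its restriction to each has $Q=\omega_{2k}$. Lemma 1 gives $\omega_{2k}\ge\alpha_0k$ for all $\gamma$, and $\omega_{2k}\ge(1-o(1))k$ for fixed $\gamma$. Apply Lemma 2 with $k=\lceil a^{-1}\sqrt{(\ell+\log K)/T}\rceil$. Taking $a=\alpha_0$ proves the first lower bound, and taking any $a\in(0,1)$ proves the second.

For the third, argue as in Theorem 3 with the noise levels $e^{-T(a'j)^2}$. A uniform ratio of at most $a^{2\beta}$, together with Lemma 2 and (20), gives $\omega_{2j}\le a''j$ on a range $j_1\le j\le j_2$ with $j_1\to\infty$ and $j_2/j_1\to\infty$. Lemma 4 with $y=\sqrt{j_1j_2}$ then forces $a''\ge\alpha_1$. ∎

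**Remark 3.** The remainder in Theorem 1 has the order of the second term found by Golubev and Khasminskii for the homogeneous disc. We have not determined its coefficient for the best medium. Nor have we found the best constant when $\log\varepsilon_2/\log\varepsilon_1$ is a fixed number greater than one; by Theorem 1 and the upper bound in the proof of Theorem 3, it lies between $\alpha_0^{2\beta}$ and $\alpha_1^{2\beta}$.
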